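# Differentially Private Event-Triggered Sampling with Exact Finite-Dimensional Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The event-triggered sampler of Le Ny and Hirche (2019) loses privacy only when it releases a sample, but its estimator is approximate. This paper asks whether the estimator can be made exact. For a nondegenerate linear Gaussian model, we prove that no informative mechanism satisfying pure differential privacy has Gaussian posteriors. Under Rényi differential privacy, in contrast, adding Gaussian noise before a known stochastic trigger gives an exact Kalman-type filter with a privacy loss per sample that does not depend on the length of the silences. We compute the loss for one sample exactly. It is finite precisely below a critical Rényi order, and in the high-privacy limit it is at most $1+2/n$ times that of an untriggered sample in dimension $n$. Finally, for diagonal systems with no stable mode and a Laplace initial state, we construct a sampler with a deadline that satisfies pure differential privacy and has an exact finite-dimensional, non-Gaussian filter.

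**Keywords:** Data privacy, Event-triggered sampling, Kalman filtering, Recursive estimation, Rényi differential privacy.

## 1. INTRODUCTION

A system that monitors signals generated by individuals often has to limit both how frequently it transmits and what its transmissions reveal. Differential privacy (Dwork et al., 2006) quantifies the second requirement, and has been combined with Kalman filtering when every sample is sent (Le Ny and Pappas, 2014; Yazdani and Hale, 2019). Event-triggered sampling addresses the first. It turns each silent period into an observation, which the estimator should use and the privacy analysis must account for.

These two tasks have been solved separately. The stochastic triggers of Han et al. (2015) and Wu et al. (2016) keep the posterior Gaussian, so that silence can be used exactly, but they come with no privacy analysis. Le Ny and Hirche (2019) use the sparse vector technique to obtain a privacy loss proportional to the number of samples. Their posterior leaves its parametric family after one step, and their estimator approximates it.

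We study when a sampler can have both properties, and obtain three results.

(i) With pure differential privacy and a Gaussian model, Gaussian posteriors are impossible unless nothing is learned about the state (Theorem 3).

(ii) With Rényi differential privacy below an explicit order, both properties can be achieved for every nondegenerate linear Gaussian model (Theorem 6). The noise is added *before* the trigger, an architecture that Le Ny and Hirche set aside. The proof rests on an exact privacy formula for all Gaussianity-preserving mechanisms (Theorem 5).

(iii) With pure differential privacy, both can be achieved for diagonal systems with no stable mode and a Laplace initial state, if a sample is forced after a deadline (Theorem 11). For a fixed probability of reaching the deadline, the loss per sample does not depend on its length.

The trigger and filter in (ii) are those of Han et al. (2015), and our contribution there is the privacy analysis. The closest analysis we know of is target charging (Cohen and Lyu, 2023), which shows under approximate differential privacy that selectively releasing the outputs of pure mechanisms costs only for the releases. With Gaussian noise, however, its parameter $\delta$ accumulates over all periods. The Rényi bounds for the Gaussian sparse vector technique (Zhu and Wang, 2020) involve the stopping time or the threshold. These works, like other refinements of that technique (Lyu et al., 2017; Durfee, 2023; Liu et al., 2024), do not consider filtering. Theorem 5(b) is related to the composition theorem of Smith and Thakurta (2022), where the cost of a step is fixed before the step is taken. Here it depends on the outcome, as in Brownian noise reduction (Whitehouse et al., 2022).

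Section 2 states the problem and shows that the error of the existing approximation can be unbounded. Section 3 treats Gaussianity-preserving mechanisms in general. Sections 4 and 5 present the two samplers.

*Notation.* $\mathrm{Lap}(\lambda)$ has density $\frac{\lambda}{2}e^{-\lambda|t|}$, and $\ell_\lambda$ is the density of $n$ independent such variables. The density of $\mathcal N(0,s^2I)$ on $\mathbb R^n$ is $\phi_s$. The Euclidean norm is $\|\cdot\|$, and logarithms are natural. Output spaces are standard Borel.

## 2. PROBLEM STATEMENT

A private signal with values in $\mathbb R^n$ has the public model

$$x_{k+1}=Ax_k+w_k,\quad k\ge0,\tag{1}$$

where the $w_k\sim\mathcal N(0,W)$, $W\succ0$, are independent of each other and of $x_0$. The state $x_0$ has mean $\bar x_0$ and covariance $\bar\Sigma_0\succ0$. We call the model *Gaussian* if $x_0$ is also Gaussian. A *sampler* is a causal randomized mechanism that outputs at each period either a vector $y_k$ or the silence symbol $\perp$. Posteriors are computed under (1), whereas privacy must hold for all input sequences.

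### 2.1 Privacy Definitions

As in Le Ny and Hirche (2019), two sequences $x,x'$ are adjacent if

$$\|x_k-x_k'\|_1\le\rho\quad\text{for all }k\ge0.\tag{2}$$

Let $\mathbb P_x$ be the law of the output on input $x$. For $\alpha>1$, the Rényi divergence is $D_\alpha(\mathbb P_x\|\mathbb P_{x'})=\frac1{\alpha-1}\log\int (d\mathbb P_x)^\alpha(d\mathbb P_{x'})^{1-\alpha}$.

*Definition 1.* A mechanism is

- $(\epsilon,\delta)$-differentially private (DP) if $\mathbb P_x(S)\le e^\epsilon\mathbb P_{x'}(S)+\delta$ for all events $S$;
- $(\alpha,\epsilon)$-Rényi DP if $D_\alpha(\mathbb P_x\|\mathbb P_{x'})\le\epsilon$;
- $\mu$-Gaussian DP if, at every level, testing $\mathbb P_{x'}$ against $\mathbb P_x$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$;

in each case for all adjacent $x,x'$. Pure $\epsilon$-DP means $(\epsilon,0)$-DP.

We use two standard implications. An $(\alpha,\epsilon)$-Rényi DP mechanism is $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP for every $\delta\in(0,1)$ (Mironov, 2017). A $\mu$-Gaussian DP mechanism is $(\alpha,\alpha\mu^2/2)$-Rényi DP for every $\alpha>1$ (Dong et al., 2022).

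### 2.2 Approximate and Exact Filters

We seek samplers for which the posterior of $x_k$ is described exactly by finitely many recursively updated parameters. To see what an approximation can miss, consider the detector of Le Ny and Hirche (2019) for a scalar random walk. It draws a secret exponential threshold $\tau$ with rate $\lambda_\tau$, and stays silent as long as $\nu_k\ge|x_k-\bar x_0|-\tau$, with independent $\nu_k\sim\mathrm{Lap}(\lambda_\nu)$. Their estimator uses the same likelihood at every silent period, although a long silence is also evidence that $\tau$ is large.

*Proposition 2.* Let $n=1$, $A=1$, $W=\sigma^2$. Let $V_k$ be the variance of $x_k$ given that this detector is silent at periods $0,\dots,k$. There is $C>0$ such that $\frac1K\sum_{k\le K}V_k\ge CK^{2/3}$ for all large $K$. The variance reported by the estimator of Le Ny and Hirche on the same events is bounded in $k$.

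**Proof.** By their equations (13)–(14), the reported variance is the second moment of a density proportional to $L(z)e^{-t|z|}$, for some $t>0$, where $L(z)=\mathbb P(\nu_0+\tau\ge|z|)$. Since $e^{-t|z|}$ decreases in $|z|$, this moment is at most $\int z^2L/\int L<\infty$.

Let $Z_k$ be the probability of silence through period $k$, and let $R=K^{1/3}$. The detector is silent through $K$ if the following independent events occur:

$$\tau\ge2R,\quad \min_{k\le K}\nu_k\ge-R,\quad |x_0-\bar x_0|\le \tfrac R2,\quad \max_{k\le K}|x_k-x_0|\le \tfrac R2.$$

The first has probability $e^{-2\lambda_\tau R}$, and the next two have probabilities tending to one. The last has probability at least $e^{-\pi^2\sigma^2K/(2R^2)}$. To see this, embed $x_k-x_0$ in a Brownian motion $X_t$ of variance $\sigma^2t$, and stop the martingale $\cos(\pi X_t/R)e^{\pi^2\sigma^2t/(2R^2)}$ when $|X_t|=R/2$ or $t=K$. Hence $Z_K\ge e^{-C_1K^{1/3}}$ for large $K$.

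Silence through period $k-l$ is independent of the later noise. The density of $x_k$ given silence through $k$ is therefore at most $Z_{k-l}/(Z_k\sigma\sqrt{2\pi l})$. A density bounded by $M$ has variance at least $1/(12M^2)$, so

$$V_k\ge\frac{\pi\sigma^2l}{6}\left(\frac{Z_k}{Z_{k-l}}\right)^2.$$

By telescoping, $\prod_{k=l}^K Z_k/Z_{k-l}\ge Z_K^l$. The arithmetic–geometric mean inequality then bounds the average of $V_l,\dots,V_K$ from below by $\frac{\pi\sigma^2l}{6}Z_K^{2l/(K-l+1)}$. Take $l=\lceil K^{2/3}\rceil$. $\square$

## 3. PRIVACY OF GAUSSIANITY-PRESERVING MECHANISMS

### 3.1 Ruling Out Pure Differential Privacy

The first result allows any secret state and does not require causality.

*Theorem 3.* Assume that the model is Gaussian. Let $\omega$ be the output of a pure $\epsilon$-DP mechanism that depends only on $x_{0:T}$, and let $k\le T$. If the law of $x_k$ given $\omega$ is almost surely Gaussian, then $x_k$ and $\omega$ are independent.

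**Proof.** Write $x_{0:T}=Fx_k+\zeta$, with $F$ a matrix and $\zeta$ independent of $x_k$. The law of $\omega$ given $x_k=u$ is $Q_u=\mathbb E[\mathbb P_{Fu+\zeta}]$. For some constant $C$, the inputs $\zeta$ and $Fu+\zeta$ are joined by a chain of at most $1+C\|u\|$ adjacent pairs. Thus $Q_u$ has a density $q(\omega|u)$ with respect to $Q_0$, which we can choose jointly measurable and such that

$$|\log q(\omega|u)|\le\epsilon(1+C\|u\|).$$

The posterior density of $x_k$ is proportional to its prior density times $q(\omega|\cdot)$. If it is Gaussian, then $\log q(\omega|\cdot)$ agrees almost everywhere with a polynomial of degree at most two. The linear growth bound forces its quadratic part to vanish, so the posterior and prior covariances coincide. By the law of total covariance, $\mathbb E[x_k|\omega]$ is then constant. The posterior therefore equals the prior. $\square$

### 3.2 Computing the Privacy Loss

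For the weaker privacy notions, we consider mechanisms that keep the whole trajectory Gaussian.

*Definition 4.* A mechanism is *Gaussianity-preserving* if, for every input $x$, the law $\mathbb P_x$ has the density

$$p_x(\omega)=\exp\left(r(\omega)^Tx-\tfrac12x^TH(\omega)x\right)\tag{3}$$

with respect to $\mathbb P_0$, where for each $\omega$ the vector $r(\omega)$ and the matrix $H(\omega)\succeq0$ involve only finitely many periods.

By Bayes' rule, a Gaussian prior on these periods gives a Gaussian posterior whose inverse covariance is larger by $H(\omega)$. This matrix is the information delivered by the output. It also governs the privacy loss.

*Theorem 5.* Consider a Gaussianity-preserving mechanism. For inputs $x,x'$, set $\Delta=x-x'$, $J(\omega)=\Delta^TH(\omega)\Delta$ and $x^\alpha=x'+\alpha\Delta$.

(a) For every $\alpha>1$,

$$e^{(\alpha-1)D_\alpha(\mathbb P_x\|\mathbb P_{x'})}=\mathbb E_{x^\alpha}\left[e^{\alpha(\alpha-1)J/2}\right].\tag{4}$$

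(b) The mechanism is $\mu$-Gaussian DP if and only if $J\le\mu^2$ almost surely for each adjacent pair.

(c) If the mechanism is $(\alpha,\epsilon)$-Rényi DP, and an output $\omega$ has probability $p>0$ on some input, then

$$\frac{\rho^2}{n}\operatorname{tr}H(\omega)\le\frac{2\epsilon}{\alpha}+\frac{2\log(1/p)}{\alpha(\alpha-1)}.\tag{5}$$

**Proof.** For every real $\alpha$,

$$\alpha x^THx+(1-\alpha)x'^THx'=(x^\alpha)^THx^\alpha-\alpha(\alpha-1)J.$$

Substituting in (3) gives

$$p_x^\alpha\,p_{x'}^{1-\alpha}=p_{x^\alpha}\,e^{\alpha(\alpha-1)J/2},\tag{6}$$

and integration proves (a). Adjacency depends only on $\Delta$, so by translating an adjacent pair we can make $x^\alpha$ any input we wish.

For (b), suppose first that $J\le\mu^2$. Append to $\omega$ a variable with conditional law $\mathcal N(\sqrt{\mu^2-J(\omega)},1)$ under $x$ and $\mathcal N(0,1)$ under $x'$. Let $\Lambda$ be the log-likelihood ratio of the enlarged outputs. By (6), for every real $\alpha$,

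$$\mathbb E_{x'}[e^{\alpha\Lambda}]=\int p_x^\alpha p_{x'}^{1-\alpha}e^{\alpha(\alpha-1)(\mu^2-J)/2}\,d\mathbb P_0=e^{\alpha(\alpha-1)\mu^2/2}.$$

So $\Lambda\sim\mathcal N(-\mu^2/2,\mu^2)$ under $x'$, exactly as when testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. By the Neyman–Pearson lemma, the two testing problems have the same optimal errors. Discarding the appended variable can only make testing harder.

Conversely, $\mu$-Gaussian DP and (4) with $x^\alpha=0$ give $\mathbb E_0[e^{\alpha(\alpha-1)(J-\mu^2)/2}]\le1$ for all $\alpha>1$. Letting $\alpha\to\infty$ shows that $J\le\mu^2$ almost surely.

For (c), let $x^\alpha$ be the input on which $\omega$ has probability $p$. Then (4) gives $p\,e^{\alpha(\alpha-1)J(\omega)/2}\le e^{(\alpha-1)\epsilon}$, so $J(\omega)$ is at most the right side of (5) for every $\Delta$ allowed by (2). Choose the $\Delta_k$ independently and uniformly among the $2n$ signed coordinate vectors of length $\rho$. The average of $J(\omega)$ is then $\rho^2\operatorname{tr}H(\omega)/n$. $\square$

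Apply (5) to a run of silent periods. Under $\mu$-Gaussian DP, letting $\alpha\to\infty$ gives $\operatorname{tr}H\le n\mu^2/\rho^2$ however long the run is. At a finite Rényi order, (5) leaves room for silence to deliver information at a constant rate, provided that long silences are exponentially unlikely on every input. The next sampler works in this way.

## 4. A PRIVATE SAMPLER WITH AN EXACT KALMAN FILTER

### 4.1 Selecting Samples and Filtering

Assume that the model is Gaussian, with $A$ arbitrary. Fix $s>0$ and $g\in(0,1)$, and define

$$\varphi(y)=\exp\left(-\frac{g\|y\|^2}{2(1-g)s^2}\right),\qquad c=(1-g)^{n/2},\qquad\mu=\frac\rho s.$$

At period $k$, let $\bar x_k$ be the prediction of $x_k$ from past outputs, and let $z_k=x_k-\bar x_k$. The sampler forms $y_k=x_k+\xi_k$, with fresh noise $\xi_k\sim\mathcal N(0,s^2I)$. It outputs $\perp$ with probability $\varphi(y_k-\bar x_k)$, and $y_k$ otherwise. This is the closed-loop scheduler of Han et al. (2015), with privacy noise in place of sensor noise. It keeps no secret between periods.

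Given the input and the past outputs, a Gaussian integral gives

$$\mathbb P(\perp)=c\,e^{-g\|z_k\|^2/(2s^2)},\qquad \mathbb P(dy)=\big(1-\varphi(y-\bar x_k)\big)\phi_s(y-x_k)\,dy.\tag{7}$$

Both expressions are Gaussian functions of $x_k$. Set $g_k=1$ if a sample is released and $g_k=g$ otherwise. By induction, the posterior of $x_k$ is exactly $\mathcal N(\hat x_k,\Sigma_k)$, with

$$\Sigma_k=\left(\bar\Sigma_k^{-1}+g_ks^{-2}I\right)^{-1},\qquad
\hat x_k=\begin{cases}\bar x_k+s^{-2}\Sigma_k(y_k-\bar x_k)&\text{after a sample},\\ \bar x_k&\text{after a silence},\end{cases}$$

and with $\bar x_{k+1}=A\hat x_k$, $\bar\Sigma_{k+1}=A\Sigma_kA^T+W$. In contrast with Proposition 2, the true error covariance satisfies $\Sigma_k\preceq(s^2/g)I$ for every output sequence.

### 4.2 Paying Only for Released Samples

If the trigger is treated as post-processing, each period costs $\alpha\mu^2/2$ in Rényi DP, whether or not it is silent. The true cost can be charged to the samples alone.

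*Theorem 6.* For $\alpha>1$, let $\theta=\alpha(\alpha-1)\mu^2/2$ and

$$\epsilon_\alpha=\frac{\alpha\mu^2}{2}+\frac1{\alpha-1}\log\frac{1-c}{1-ce^{g\theta}}\tag{8}$$

if $ce^{g\theta}<1$, with $\epsilon_\alpha=\infty$ otherwise. The sampler run until its $N$th sample, with no time limit, satisfies

$$\sup_{x,x'\text{ adjacent}}D_\alpha(\mathbb P_x\|\mathbb P_{x'})\le N\epsilon_\alpha.\tag{9}$$

Equality holds for every $A$ when $N=1$, and for every $N$ when $A=0$. Moreover, for all $g\in(0,1)$ and $\theta<n/2$,

$$\epsilon_\alpha\le\frac{\alpha\mu^2}{2}-\frac{1}{\alpha-1}\log\left(1-\frac{2\theta}{n}\right).\tag{10}$$

**Proof.** By (7), the conditional probability of silence is at most $c<1$ on every input. The sampler therefore stops almost surely. Given the past, the length of each silent run is stochastically dominated by a geometric variable $G$ with $\mathbb P(G\ge j)=c^j$, $j\ge0$.

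For a fixed output sequence, the predictions $\bar x_k$ are fixed. Multiplying the factors (7) shows that the stopped sampler is Gaussianity-preserving, and that $H$ is block diagonal with blocks $g_ks^{-2}I$. Let $n_\perp$ be the number of silent periods. For adjacent inputs, $\|\Delta_k\|\le\|\Delta_k\|_1\le\rho$, so

$$J\le\mu^2(N+g\,n_\perp).\tag{11}$$

Using (4) and conditioning on the $N$ runs in turn,

$$e^{(\alpha-1)D_\alpha}\le e^{N\theta}\,\mathbb E_{x^\alpha}[e^{g\theta n_\perp}]\le\left(e^\theta\,\mathbb E[e^{g\theta G}]\right)^N.$$

The last expectation is $(1-c)/(1-ce^{g\theta})$ if $ce^{g\theta}<1$, and is infinite otherwise. This proves (9).

For equality, take $\Delta_k=(\rho,0,\dots,0)^T$ for all $k$, which makes (11) exact. Translate the pair so that $x_k^\alpha=A^k\bar x_0$. On this input, $z_k=0$ up to and including the first sample, so the first run has exactly the law of $G$. If $A=0$, then $z_k=0$ at all periods, and the runs are independent copies of $G$.

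Finally, $c\le e^{-ng/2}$ gives $\mathbb P(gG\ge t)\le e^{-nt/2}$ for $t\ge0$. Hence $\mathbb E[e^{g\theta G}]\le(1-2\theta/n)^{-1}$, which proves (10). $\square$

*Remark 7.* For fixed $\alpha$ and $\mu\to0$, the ratio of $\epsilon_\alpha$ to the cost $\alpha\mu^2/2$ of an untriggered sample tends to $1+gc/(1-c)\le1+2/n$. This bound holds however sparse the sampling is.

The critical order, defined by $ce^{g\theta}=1$, cannot be improved in the following sense. Take any sampler that, for each $k$, is Gaussianity-preserving when stopped at its first sample or after $k$ periods. Suppose its $k$ initial silences are as informative as ours, $\operatorname{tr}H\ge kng/s^2$, and have probability at least $c^k$ on some input. If its loss up to the first sample is finite at order $\alpha$, then (5) with $k\to\infty$ gives $ce^{g\theta}\le1$.

*Corollary 8.* (a) Suppose $\mu\le\sqrt n/2$, and let $\kappa=(1+3/n)N\mu^2/2$. For every $\delta\in(0,1)$, the sampler run until its $N$th sample is $(\epsilon,\delta)$-DP with

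$$\epsilon=\kappa+2\sqrt{\kappa\log(1/\delta)}+\frac{2\mu}{\sqrt n}\log(1/\delta).$$

(b) Let $\Gamma\ge1$. If the sampler is instead halted as soon as $\sum_kg_k>\Gamma-1$, it is $\mu\sqrt\Gamma$-Gaussian DP.

**Proof.** Let $t_0=\sqrt n/(2\mu)\ge1$. For $\alpha-1\le t_0$ we have $2\theta/n\le1/2$. Since $-\log(1-u)\le3u/2$ on $[0,1/2]$, (10) gives $N\epsilon_\alpha\le\alpha\kappa$. Convert to $(\epsilon,\delta)$-DP with $\alpha-1=\min\{t_0,\sqrt{\log(1/\delta)/\kappa}\}$ to obtain (a). In (b), $J\le\mu^2\sum_kg_k\le\mu^2\Gamma$, so Theorem 5(b) applies. $\square$

Adding the noise before the trigger is forced by the form of the filter's likelihoods.

*Proposition 9.* Suppose that, given the past outputs, a sampler is silent with probability $c'e^{-g\|z_k\|^2/(2s^2)}$ and releases values according to $\phi_s(y-x_k)\chi(dy)$, where $c'\ge0$ and the measure $\chi$ do not depend on the input. Then $q=c'/c\le1$ and $\chi(dy)=(1-q\varphi(y-\bar x_k))\,dy$.

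In other words, it has the law of the sampler above with a release forced independently with probability $1-q$. Among these samplers, the one above is the least likely to transmit.

**Proof.** We may assume $\bar x_k=0$. The probabilities sum to one for every $x_k$, so by (7) the measure $\chi(dy)+q\varphi(y)dy$ has the same convolution with $\phi_s$ as Lebesgue measure. After multiplication by $e^{-\|y\|^2/(2s^2)}$, these two measures have the same everywhere finite Laplace transform, so they are equal. Since $\chi\ge0$ and $\varphi(0)=1$, we get $q\le1$. $\square$

## 5. AN EXACT FILTER UNDER PURE DIFFERENTIAL PRIVACY

For pure DP we leave the Gaussian family. Assume that $A$ and $W$ are diagonal, with $|A_{ii}|\ge1$ for all $i$. Assume also that $x_0-\bar x_0$ has independent Laplace components, which is the prior of Le Ny and Hirche (2019) for diagonal $\bar\Sigma_0$. Choose $\lambda>0$ with $\bar\Sigma_0\succeq2\lambda^{-2}I$.

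For diagonal matrices $P\succeq0$ and $B\succeq\lambda^{-1}I$, let $f_{P,B}$ be the density of $P^{1/2}u+B\zeta$, where $u\sim\mathcal N(0,I)$ and $\zeta\sim\ell_1$ are independent. It has mean zero and covariance $P+2B^2$.

The vector $B\zeta$ has the law of $v+e$, where $e\sim\ell_\lambda$ and the components of $v$ are independent of $e$ and of each other. Here $v_i=0$ with probability $(\lambda B_{ii})^{-2}$, and $v_i\sim\mathrm{Lap}(1/B_{ii})$ otherwise, as one checks by multiplying characteristic functions. This decomposition underlies the gradual release mechanism of Koufogiannis et al. (2016) and its dynamic version (Koufogiannis and Pappas, 2017).

### 5.1 Splitting the Prediction Error

We make the sample error independent of the released value, as in the backward test channel of rate-distortion theory. The stochastic trigger acts only on the Gaussian part of the prediction error.

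Fix $\eta\in(0,1)$ and an integer deadline $m\ge1$. Start with $\bar P_0=0$ and $\bar B_0=(\bar\Sigma_0/2)^{1/2}$. At period $k$, with $z_k=x_k-\bar x_k$, proceed as follows.

1. Draw $(u,v,e)$ from the law of the independent triple above, for $B=\bar B_k$, conditioned on $\bar P_k^{1/2}u+v+e=z_k$. Explicitly, reweight the law of $(u,v)$ by $\ell_\lambda(z_k-\bar P_k^{1/2}u-v)/f_{\bar P_k,\bar B_k}(z_k)$.
2. If the previous $m$ periods were all silent, release $y_k=x_k-e$. Otherwise, output $\perp$ with probability $\exp(-\frac{1-\eta}{2\eta}\|u\|^2)$, and release $y_k=x_k-e$ with the remaining probability.
3. Update
$$(\hat x_k,P_k,B_k)=\begin{cases}(y_k,\,0,\,\lambda^{-1}I)&\text{after a sample},\\(\bar x_k,\,\eta\bar P_k,\,\bar B_k)&\text{after a silence},\end{cases}\tag{12}$$
and set $\bar x_{k+1}=A\hat x_k$, $\bar P_{k+1}=AP_kA^T+W$ and $\bar B_{k+1}=|A|B_k$, with $|A|$ taken entrywise.

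During a silence, $\bar P_{k+1}=\eta A\bar P_kA^T+W$. This has the form of the approximate recursion (7) of Le Ny and Hirche, but here it is exact for the Gaussian part of the error. The next lemma bounds the privacy cost of the factor $\eta$.

*Lemma 10.* The function $\log(f_{\eta P,B}/f_{P,B})$ is $\lambda\log(1/\eta)$-Lipschitz for the 1-norm.

**Proof.** Both densities factor over coordinates, so it suffices to treat $n=1$, with $B=b\ge1/\lambda$. The case $P=0$ is trivial. Fix $z$ and $t>0$, and let $Y$ have density proportional to $\exp(-ty^2/2-|y-z|/b)$. Write $\bar y$ and $V$ for its mean and variance, and set $\psi=\operatorname{sign}(Y-z)/b$. Then

$$\partial_z\log f_{1/t,b}(z)=\mathbb E\psi,\qquad \partial_t\,\mathbb E\psi=-\tfrac12\operatorname{Cov}(Y^2,\psi).$$

Integration by parts gives $\mathbb E[tY+\psi]=0$ and $\mathbb E[(Y-\bar y)(tY+\psi)]=1$. Hence $|\bar y|\le1/(tb)$ and $\operatorname{Cov}(Y,\psi)=1-tV$. This covariance is nonnegative because $\psi$ is nondecreasing in $Y$. Therefore

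$$|\operatorname{Cov}(Y^2,\psi)|=\left|\mathbb E[(Y-\bar y)^2(\psi-\mathbb E\psi)]+2\bar y(1-tV)\right|\le\frac{2V}{b}+\frac{2(1-tV)}{tb}=\frac{2}{tb}.$$

So $|\partial_t\partial_z\log f_{1/t,b}|\le\lambda/t$. Integrate from $t=1/P$ to $t=1/(\eta P)$. $\square$

### 5.2 Filtering and Privacy Guarantees

*Theorem 11.* Under the assumptions of this section, the posterior density of $x_k$ is exactly $f_{P_k,B_k}(\cdot-\hat x_k)$. In particular, $\hat x_k$ is the minimum mean-square error estimate, with conditional error covariance $P_k+2B_k^2$. Under the model, each sample is forced by the deadline with probability $\beta=\eta^{nm/2}$. The sampler run until its $N$th sample is pure $\epsilon$-DP, with

$$\epsilon=2N\rho\lambda\left(1+\frac1n\log\frac1\beta\right).\tag{13}$$

**Proof.** Suppose that $z_k$ has density $f_{\bar P_k,\bar B_k}$ given the past outputs, as it does for $k=0$. Then the variables $u,v,e$ drawn in step 1 are conditionally independent, with their original laws.

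Before the deadline, a silence reweights only $u$. It has probability $\eta^{n/2}$ and changes the law of $u$ to $\mathcal N(0,\eta I)$. A release reveals the decision and the value $y_k=\bar x_k+\bar P_k^{1/2}u+v$, which are jointly independent of $e=x_k-y_k$. This proves (12). Multiplying by the diagonal matrix $A$ and adding $w_k$ gives the stated prediction step and completes the induction. The probability of $m$ successive silences is $\eta^{nm/2}$.

For privacy, fix the past outputs and an arbitrary input. Before the deadline, the probability of silence is

$$\eta^{n/2}f_{\eta\bar P_k,\bar B_k}(z_k)/f_{\bar P_k,\bar B_k}(z_k).$$

By Lemma 10, its logarithm changes by at most $\rho\lambda\log(1/\eta)$ between adjacent inputs.

A released value $y$, forced or not, has density $\ell_\lambda(x_k-y)/f_{\bar P_k,\bar B_k}(z_k)$ with respect to a measure that does not depend on the input. The denominator is a mixture of translates of $\ell_\lambda$, so the logarithms of the numerator and denominator are both $\lambda$-Lipschitz for the 1-norm. A release thus costs at most $2\rho\lambda$.

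The likelihood of the whole output is the product of these factors, and at most $m$ silences precede each sample. The total loss is at most $N\rho\lambda(2+m\log(1/\eta))$, which is (13). $\square$

*Remark 12.* Some restriction on $A$ is necessary for this family of posteriors. If the posterior of $x_k$ has an independent component with density $\ell_\lambda$, then $\mathbb E[e^{t^Tx_k}]=\infty$ whenever $\|t\|_\infty\ge\lambda$. With a Laplace initial state, this expectation is finite whenever $(A^T)^kt$ is small enough. The smallest singular value of $A^k$ must therefore stay bounded away from zero, which excludes stable modes and the double integrator. We leave open whether another finite-dimensional family covers every $A$ under pure DP.

We close with the scalar random walk of Proposition 2, for which the performance can now be computed. Let $p=\sqrt\eta$. After a sample, the next $j\le m$ periods are silent with probability $p^j$, and then $P_k=\sigma^2\eta(1-\eta^j)/(1-\eta)$. The mean time between samples is $h=\sum_{j=0}^mp^j$. By the renewal-reward theorem, the long-run mean-square error is

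$$\frac{2}{\lambda^2}+\frac{\sigma^2\eta}{(1-\eta)h}\sum_{j=0}^m(p^j-p^{3j}).$$

Fix $\lambda$ and $\beta=p^m$, and hence the privacy guarantee per sample, and let $m\to\infty$. Summing the geometric series shows that the error is asymptotic to $(2+\beta)\sigma^2h/6$. Noise-free periodic sampling at the same rate has error asymptotic to $\sigma^2h/2$. For $\beta=0.1$, the private sampler's error is thus asymptotically 30% below that of periodic sampling with no privacy at all.
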